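# The Complexity of Escaping Saddle Points in Finite-Sum Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization models many learning tasks, and variance-reduced methods such as PRGDA have been designed to escape its saddle points. We determine how fast any method can be on a sum of $n$ samples under the assumptions of PRGDA. Each sample has a Lipschitz gradient, while lower-level strong convexity, upper-level Lipschitz continuity and higher-order smoothness are required only of the averages. All constants except the condition number $\kappa$ are normalized. For $\kappa\ge100$, small $\epsilon$ and $n\le\kappa^4\epsilon^{-2}$, we prove that finding an $(\epsilon,\sqrt{\rho_\Phi\epsilon})$ second-order stationary point takes

$$\tilde\Theta\big((n^{3/4}\kappa^{11/4}+n^{7/8}\kappa^{5/2})\,\epsilon^{-7/4}\big)$$

oracle calls. The upper bound uses only gradients. The lower bound holds in polynomial dimension against all randomized algorithms with gradients and Hessian-vector products, and already for first-order stationarity. In particular, the $\sqrt n\,\epsilon^{-2}$ rate stated for PRGDA on minimax problems cannot be extended to bilevel problems under these assumptions.

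## 1 Introduction

Hierarchical problems, in which a leader anticipates the response of a follower, arise in hyperparameter selection and meta-learning (Franceschi et al. (2018)). We consider the finite-sum problem

$$\min_{x\in\mathbb R^{d_1}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}$$

where $f=\frac1n\sum_kF_k$, $g=\frac1n\sum_kG_k$, and $g$ is strongly convex in $y$. A point is an $(\epsilon,\epsilon_H)$ second-order stationary point if $\|\nabla\Phi(x)\|\le\epsilon$ and $\nabla^2\Phi(x)\succeq-\epsilon_HI$. We take $\epsilon_H=\sqrt{\rho_\Phi\epsilon}$, where $\rho_\Phi$ bounds the Lipschitz constant of $\nabla^2\Phi$.

### 1.1 Minimax Optimization

Minimax optimization is the case $g=-f$. Anonymous (n.d.) introduces PRGDA and states a complexity of $\tilde O(\kappa^3\epsilon^{-3})$ for stochastic problems. For finite sums with $n\ge\kappa^2$, the stated complexity is $\tilde O(n+\kappa^2\sqrt n\,\epsilon^{-2})$. Here $\nabla\Phi$ involves only first derivatives, so Lipschitz sample gradients suffice for variance reduction.

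### 1.2 Bilevel Optimization

In general, $\nabla\Phi$ involves second derivatives of $g$. The assumptions of PRGDA make these smooth for the average but not for the samples. That paper accordingly uses fresh batches for second derivatives, and it gives no finite-sum bilevel result. We ask what the best possible result is, jointly in $n$, $\kappa$ and $\epsilon$. Table 1 lists the closest bounds.

**Table 1:** Oracle calls for bilevel optimization.

| Result | Reference | Calls | Conditions |
|---|---|---|---|
| PRGDA | Anonymous (n.d.) | $\tilde O(\kappa^7\epsilon^{-3}+\kappa^6\epsilon^{-4})$ | bounded noise |
| Full passes | Chen et al. (2025; 2026) | $\tilde O(n\kappa^{13/4}\epsilon^{-7/4})$ | |
| SICBO | Zhou & Niu (2026) | $\tilde O(n+\sqrt n\kappa^{7/2}\epsilon^{-2})$ | first-order point; each $G_k$ strongly convex with Lipschitz Hessian |
| Lower bound | Chen et al. (2026) | $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ | $n=1$; deterministic; $f$ not Lipschitz |
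| Both bounds | this paper | $\tilde\Theta((n^{3/4}\kappa^{11/4}+n^{7/8}\kappa^{5/2})\epsilon^{-7/4})$ | $n\le\kappa^4\epsilon^{-2}$ |

### 1.3 Contributions

Under the normalized assumptions of Section 3, with $\kappa\ge100$ and small $\epsilon$, we prove the following.

- For $n\le\kappa^4\epsilon^{-2}$, we give a lower bound that is tight in all three parameters up to logarithms. Its dominant term changes at $n=\kappa^2$.
- We give a gradient-only algorithm that attains it. The analysis also lowers the bound on $\rho_\Phi$ used for PRGDA from $O(\kappa^5)$ to $O(\kappa^4)$.
- In the stochastic setting of PRGDA, including its bounded-noise condition, every method needs $\tilde\Omega(\kappa^6\epsilon^{-7/2})$ calls in total. We do not prove a matching upper bound in that setting.

## 2 Related Work

### 2.1 Finite-Sum Optimization

For single-level sums, Zhou (2026) proves the high-accuracy rate $\tilde\Theta(n^{3/4}\epsilon^{-7/4})$ under mean-squared smoothness, leaving a gap of $n^{1/4}$ under individual smoothness. Dagréou et al. (2024) and Zhou & Niu (2026) obtain $\sqrt n\,\epsilon^{-2}$ rates for bilevel sums with smoother samples than ours. The latter paper lists average-only strong convexity and the joint dependence on $n$ and $\kappa$ as open for its class.

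### 2.2 Lower Bound Constructions

Our instance uses several earlier ideas:

- Flat gates and radial compression come from Carmon et al. (2020).
- Long quadratic bridges between gates appear in Chen et al. (2026).
- Zhang et al. (2026) keep the quadratics visible and disclose fresh right-hand sides on a schedule.
- Peng et al. (2026) spread a weak signal over all samples.
- Kwon et al. (2024) let a scalar follower copy a hard function and clip the oracle. Gu et al. (2026) and Pan & Yang (2026) give later stochastic bilevel lower bounds.

The new ingredients are a chain of noisy orthogonal matrices (Lemma 4) and a tree of gates at many scales, which gives the sharp power of $\kappa$.

### 2.3 Escaping Saddle Points

Huang et al. (2022) study saddle escape in bilevel problems under Lipschitz third derivatives. Our outer loop follows the approach of Agarwal et al. (2017), with shift-and-invert (Garber et al. (2016)) and proximal acceleration (Frostig et al. (2015)). Penalty approximations of $\Phi$ are analyzed by Kwon et al. (2023) and Chen et al. (2025). We use a deliberately coarse penalty as a preconditioner.

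## 3 Preliminary

Norms are Euclidean or operator norms, and $D^i$ denotes the $i$-th derivative in all variables. The letters $c,C$ denote positive absolute constants. We use the five assumptions of PRGDA with unit constants. Its blockwise conditions agree with ours up to absolute factors.

**Assumption 1.** *$g(x,\cdot)$ is $1/\kappa$-strongly convex for every $x$.*

**Assumption 2.** *Each $F_k$ and $G_k$ is twice differentiable with a 1-Lipschitz gradient.*

**Assumption 3.** *$\nabla^2f$ and $D(\nabla_yg)$ are 1-Lipschitz.*

**Assumption 4.** *$f$ is 1-Lipschitz.*

**Assumption 5.** *$g$ is $C^3$ and $D^2(\nabla_yg)$ is 1-Lipschitz.*

Let $\mathcal F(n,\kappa)$ be the class of such problems with $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.

An oracle call specifies an index $k$, a point and a direction. It returns the values, gradients and Hessian-vector products of $F_k$ and $G_k$ in the joint variable $(x,y)$. This includes Jacobian-vector products. Throughout,

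$$h=\min\{\kappa^{-1/2},n^{-1/4}\},\qquad \mathcal N(n)=(n^{3/4}\kappa^{11/4}+n^{7/8}\kappa^{5/2})\,\epsilon^{-7/4}.$$

## 4 Proposed Hard Instance for Bilevel Optimization

The instance forces an algorithm to send $T$ random vectors, one after another, through a long product of orthogonal matrices. Each factor costs order $n$ calls.

Fix the following smooth scalar functions.

- $\psi$ is odd, $0\le\psi'\le1$, $\psi(t)=t$ for $|t|\le2$, and $\psi'=0$ for $|t|\ge3$. Put $\chi(t)=\psi(t)/t$, with $\chi(0)=1$.
- $\sigma=\sin^2\vartheta$, where $\vartheta$ is smooth, even and nondecreasing in $|t|$. It equals $0$ for $|t|\le1$ and $\pi/2$ for $|t|\ge2$.
- $\phi$ is odd and nondecreasing. It vanishes for $|t|\le\frac12$, has $\phi'\ge1$ for $1\le|t|\le2$, and has $\phi'=0$ for $|t|\ge3$.

### 4.1 Wires

For $A_1,\dots,A_m\in O(d)$ and $p=(p_0,\dots,p_m)\in(\mathbb R^d)^{m+1}$, a *wire* with head $p_0$ and tail $p_m$ has energy

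$$\mathcal E_m(p)=\frac{m^2}2\sum_{i=1}^m\|c_ip_i-c_{i-1}A_ip_{i-1}\|^2,$$

where $c_0=c_m=m^{-1/2}$ and the other $c_i$ equal 1. Set

$$\Pi=A_m\cdots A_1,\qquad Q(p)=\tfrac12\|p_0\|^2+\mathcal E_m(p),\qquad \tilde Q(p)=\chi(\|p\|^2/m^4)\,Q(p).$$

Zero energy forces $p_m=\Pi p_0$. The triangle and Cauchy–Schwarz inequalities give $\sqrt m\,c_i\|p_i\|\le\|p_0\|+\sqrt{2\mathcal E_m}$. Hence $mc_i^2\|p_i\|^2\le4Q(p)$, and

$$Q(p)\ge\|p\|^2/10.\tag{2}$$

A *noisy link* is a Haar matrix $A\in O(d)$ together with the samples

$$B_k=A+\sqrt n\,(X_k-\bar X),\qquad k=1,\dots,n.$$

The $X_k$ have independent $N(0,1/d)$ entries, independent of $A$, and $\bar X$ is their average. The $k$-th *sample version* of $\mathcal E_m$ is obtained by expanding the squares, using $\|A_ip_{i-1}\|=\|p_{i-1}\|$, and replacing $A_i$ by $B_{i,k}$ in the cross terms. These versions average to $\mathcal E_m$. If all $\|B_{i,k}\|\le8\sqrt n$, their Hessians have norm at most $Cm^2\sqrt n$.

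### 4.2 A Tree of Gates

Choose a power of two in $[\sqrt\kappa,2\sqrt\kappa]$ and repeatedly halve its exponent, rounding down. This gives

$$1=b_0<\dots<b_R,\qquad b_{l-1}^2\le b_l\le2b_{l-1}^2,\qquad R=O(\log\log\kappa).$$

Form an ordered tree with leaves at level 0. A node at level $1\le l\le R$ has $b_l/b_{l-1}$ children. The root has $J_*$ children at level $R$, so there are $T=J_*b_R$ leaves.

Every non-root node $\nu$ has a scalar *key* $s_\nu$. We list these nodes in post-order, so children precede their parent. A leaf with key $s$ has an independent uniform unit vector $u$ and the function

$$\Gamma=-\psi(\langle u,p_0\rangle)-\big[1-\sigma(4\|p_m-\Pi u\|)\big]\,(3+\psi(s)).\tag{3}$$

Consider a node at level $l\ge1$ with key $s$. Let its children have keys $s_1,\dots,s_J$ and functions $\Gamma_1,\dots,\Gamma_J$. Put

$$\sigma_0=1,\quad\sigma_j=\sigma(s_j/b_{l-1}),\quad\phi_j=\phi(s_j/b_{l-1}),\quad\alpha_j=\sigma_{j-1}\prod_{i=j}^J(1-\sigma_i).$$

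Then $(\alpha_1,\dots,\alpha_{J+1})$ is a probability vector. Indeed, $\alpha_j$ is the probability that $j-1$ is the last success in independent trials with success probabilities $\sigma_i$. The node's function is

$$\Gamma=\sum_{j=1}^J\alpha_j\Gamma_j-C_0S_{l-1}\sum_{j=1}^J\phi_j-b_l\big[C_0\phi_J+\sigma_J\psi(s/b_l)\big].\tag{4}$$

Here $C_0=3\|\sigma'\|_\infty$ and $S_l=9(4+2C_0\|\phi\|_\infty)^lb_l$. By induction, $|\Gamma|\le S_l$ at level $l$. The root uses (4) with $l=R+1$ and without the bracketed term.

To hide the keys, take $\xi=(\xi_\nu)$ with $\xi_\nu\in\mathbb R^d$ and independent uniform unit vectors $v_\nu$. Set

$$s_\nu=\langle v_\nu,\hat\xi_\nu\rangle,\qquad\hat\xi=\xi\big/\sqrt{1+\|\xi\|^2/\bar R^2},$$

where $\bar R\ge T$ is a sufficiently large polynomial in $T$. For $w=(p,\xi)$, define

$$H=\tilde Q+\Lambda_1+\Gamma_{\rm root},\qquad\Lambda_b(w)=\tfrac1{100}\big(\sqrt{b^2+\|p\|^2}+\sqrt{b^2+\|\xi\|^2}\big).$$

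We next split $H$ by scale. Unrolling (4) writes $\Gamma_{\rm root}$ as a sum over nodes, in which each node's own terms are multiplied by the weights $\alpha$ on its path from the root.

For $0\le l\le R$, let $P_l$ collect the contributions of level $l$, and add $\Lambda_{b_{l-1}}-\Lambda_{b_l}$ if $l\ge1$. Let $P_{R+1}=\tilde Q$, and let $H_*$ be the root's own terms plus $\Lambda_{b_R}$. Then

$$H=H_*+\sum_{l=0}^{R+1}P_l.$$

The scales of the pieces are $a_0=1$, $a_l=b_{l-1}$ for $1\le l\le R$, and $a_{R+1}=m^2$. Lemma 1 provides $K=(\log\kappa)^{O(1)}$ such that

$$\|D^iP_l\|\le Ka_l^{3-i},\qquad0\le i\le4.\tag{5}$$

The tree is designed to achieve (5), which allows a scalar follower to copy each piece without violating Assumption 5.

### 4.3 The Two Objectives

Let $r=R+2$, $\mu_0=10/\kappa$ and $\theta=c/(rK)$. Define $\ell,\beta,m,J_*$ by

$$\beta=\frac{\theta\ell^3}{2r\mu_0}=\frac{10^4\epsilon\ell}\kappa,\qquad m=\lfloor\sqrt{h/\ell}\rfloor,\qquad J_*=\Big\lfloor\frac1{\beta Kb_R}\Big\rfloor.$$

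For now assume that $\epsilon$ is small and $n\le\kappa^4\epsilon^{-2}/\log^C(\kappa/\epsilon)$. Up to powers of $\log\kappa$,

$$\ell\asymp\sqrt\epsilon/\kappa,\qquad T\asymp\kappa^2\epsilon^{-3/2},\qquad m\asymp\sqrt{\kappa h}\,\epsilon^{-1/4}.\tag{6}$$

Put $h_l=\ell a_l$ and $\varphi_l(W)=\theta\ell^3P_l(W/\ell)$. With follower $y=(W,t_0,\dots,t_{R+1})$, start from

$$f=\frac1{2r}\sum_lt_l+\beta H_*(W/\ell),$$

$$g=\frac{\mu_0}2\|W\|^2-\frac14\langle x,W\rangle+\sum_l\Big[\frac{\mu_0}2t_l^2-h_l\psi(t_l/h_l)\varphi_l+\frac{\varphi_l^2}{2\mu_0}\Big].\tag{7}$$

All $F_k$ equal $f$. We modify $g$ and define its samples according to $m'=\lfloor c\sqrt\kappa\,n^{-1/4}\rfloor$.

**Case I: $m'\ge1$.** Each $A_i$ is a product of $m'$ independent noisy links. Add to $g$ the energy $\mu_0\mathcal E_{m'}$ of a wire built from these links. Its head is the block $\ell p_{i-1}$ of $W$. Its other blocks are new follower variables, and we call its tail $\ell p_i'$.

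In $P_{R+1}$, replace $A_ip_{i-1}$ by $p_i'$. In its cutoff, replace $\|p\|^2$ by $\frac12(\|p\|^2+\|p_m\|^2+\|p'\|^2)$. These changes preserve its value when all $p_i'=A_ip_{i-1}$. The sample $G_k$ uses the $k$-th sample versions of the added energies.

**Case II: $m'=0$.** Each $A_i$ is a single noisy link. Delete $\varphi_{R+1}^2/(2\mu_0)$ from (7). The sample $G_k$ uses the $k$-th sample version of $\mathcal E_m$ inside $\varphi_{R+1}$.

The total number of links is $\bar m=m\max\{m',1\}$.

## 5 Proposed Algorithm for Bilevel Optimization

Let $\rho_\Phi=C\kappa^4$, as justified by Lemma 5. Put $\gamma=\sqrt{\rho_\Phi\epsilon}/3$ and $\varrho=\gamma/\rho_\Phi$. Write $\mathsf H=\nabla^2\Phi(x)$ at the current point.

**Algorithm 1: Outer Loop**

Start at $x=0$ and repeat:

1. Find a unit vector $v$ with $v^\top\mathsf Hv\le\lambda_{\min}(\mathsf H)+\gamma/4$.
2. If $v^\top\mathsf Hv\le-\gamma/2$, choose its sign so that $\langle v,\nabla\Phi(x)\rangle\le0$. Set $x\leftarrow x+\varrho v$ and return to step 1.
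3. Compute $w=-(\mathsf H+\gamma I)^{-1}\nabla\Phi(x)$.
4. If $\|w\|\le\varrho$, output $x+w$. Otherwise set $x\leftarrow x+\varrho w/\|w\|$.

Steps 1 and 3 reduce to shifted linear systems. When $n\ge\kappa^2$, we precondition these with a cheap, biased estimate of $\mathsf Hu$.

Let $y_a$ minimize $(g+af)(x,\cdot)$, and let $z_a=(x,y_a)$. Set $s=c/(\kappa n^{1/4})$ and $\tau=s^2$. Once per outer iteration, compute points $\tilde z_a=(x,\tilde y_a)$ within distance $\tau$ of $z_a$, for $a\in\{0,s\}$. Define

$$G_k^a(x',y')=G_k(x',y')-G_k(x',\tilde y_0)+aF_k(x',y'),$$

$$\hat M_a(\omega)=\frac{\|\omega\|}\tau\Big[\nabla G_k^a\big(\tilde z_a+\tau\omega/\|\omega\|\big)-\nabla G_k^a(\tilde z_a)\Big],\qquad\hat M_a(0)=0.$$

Each use of $\hat M_a$ draws a fresh uniform index $k$.

**Algorithm 2: Estimator of $\mathsf Hu$**

1. For each $a\in\{0,s\}$, start from $q=0$ and repeat $q\leftarrow q-\frac1{72\kappa}[\hat M_a(u,q)]_y$ for $\lceil C\kappa^2\log(1/\tau)\rceil$ steps. Then set $o_a=[\hat M_a(u,q)]_x$.
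2. Return $\hat{\mathsf H}(u)=(o_s-o_0)/s$.

## 6 Complexity Analysis

We state the results here and prove them in Appendices A and B.

### 6.1 Main Theorem for the Lower Bound

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\kappa\ge100$, $0<\epsilon\le\epsilon_0$, $n\ge1$ and $\bar n=\min\{n,\kappa^4\epsilon^{-2}\}$. Consider any randomized algorithm making at most $\mathcal N(\bar n)/\log^C(\kappa/\epsilon)$ calls. There is a problem in $\mathcal F(n,\kappa)$, of dimension polynomial in $\kappa/\epsilon$, on which its output satisfies $\|\nabla\Phi(\hat x)\|>\epsilon$ with probability at least $3/4$.*

For $n\ge\kappa^4\epsilon^{-2}$, the instance is in Case II, where $\|\nabla G_k-\nabla g\|\le1$ everywhere. Sampling its index uniformly gives the next statement.

**Corollary 1.** *For the same $\kappa$ and $\epsilon$, stochastic bilevel optimization under Assumptions 1–5, with initial gap at most 1 and gradient noise bounded by 1, requires $\tilde\Omega(\kappa^6\epsilon^{-7/2})$ calls. This holds even if samples can be reused.*

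### 6.2 Main Theorem for the Upper Bound

**Theorem 2.** *Let $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$. On $\mathcal F(n,\kappa)$, Algorithm 1 can be implemented with*

$$\tilde O\big(\mathcal N(n)+n\kappa^2\epsilon^{-3/2}\big)$$

*sample gradients. With probability at least $1-\delta$, it returns an $(\epsilon,\sqrt{\rho_\Phi\epsilon})$ second-order stationary point, where $\rho_\Phi=C\kappa^4$. The hidden factor is polylogarithmic in $n,\kappa,d_1,1/\epsilon,1/\delta$.*

For $n\le\kappa^4\epsilon^{-2}$, the second term is at most $\mathcal N(n)$, so the theorems match. For fixed $\kappa$, this rate exceeds $n+\sqrt n\,\epsilon^{-2}$ throughout $\epsilon^{-2/3}\ll n\le\epsilon^{-2}$.

## 7 Conclusion

Under the normalized assumptions of PRGDA, we determined the finite-sum bilevel complexity up to logarithms for $\kappa\ge100$, small $\epsilon$ and $n\le\kappa^4\epsilon^{-2}$. Below $n=\kappa^2$, the cost of sampling comes from solving the lower-level problem. Above it, the cost comes from estimating the follower's curvature from rough samples. Larger $n$, and oracles that return full Hessian matrices, are not settled here.

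## References

N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma. Finding approximate local minima faster than gradient descent. *STOC*, 2017.

Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

Anonymous. Escaping saddle point efficiently in minimax and bilevel optimizations. Manuscript, n.d.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026.

M. Dagréou, T. Moreau, S. Vaiter, and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *AISTATS*, 2024.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

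L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

D. Garber et al. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 1963.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

M. Huang, K. Ji, S. Ma, and L. Lai. Efficiently escaping saddle points in bilevel optimization. arXiv:2202.03684, 2022.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

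J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

Q. Zhou and S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

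## A Proof of Theorem 1

We first bound the derivatives of the pieces.

**Lemma 1.** *There is $K=(\log\kappa)^{O(1)}$, depending only on $\kappa$, such that (5) holds and*

$$\|\nabla H_*\|\le K\sqrt{J_*},\quad\|D^2H_*\|\le K/\sqrt\kappa,\quad\|D^3H_*\|\le K/\kappa,\quad H(0)-\inf H\le KT.$$

*Proof.* By polarization, it suffices to bound derivatives along unit-speed lines. We claim that weights built at scale $b$ satisfy

$$\sum_j|\partial^i\alpha_j|\le Cb^{-i},\qquad0\le i\le4,\tag{8}$$

whatever the number of children.

Take $b=1$ and a line $s+tv$ with $\|v\|=1$. Let $\vartheta_j(t)=\vartheta(s_j+tv_j)$ and

$$e(t)=\bigotimes_j(\cos\vartheta_j(t),\sin\vartheta_j(t)).$$

Near $t=t'=0$,

$$\langle e(t),e(t')\rangle=\exp\sum_j\log\cos(\vartheta_j(t)-\vartheta_j(t')).$$

The exponent and its first derivatives vanish at the origin. Its derivatives of order $2\le i\le8$ there are at most $C\sum_j|v_j|^i\le C$. Applying $\partial_t^i\partial_{t'}^i$ gives $\|e^{(i)}(0)\|\le C$ for $i\le4$. The $\alpha_j$ are sums of squared coordinates of $e$ over disjoint sets, so Leibniz's rule and Cauchy–Schwarz prove (8).

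A leaf function has bounded derivatives. The own terms of a level-$l$ node have $i$-th derivatives at most

$$CS_lb_{l-1}^{-i}\le C^{l+1}b_{l-1}^{3-i}.$$

These terms are mixed by weights at scales at least $b_l$. By (8), each of the at most $R+1$ mixings multiplies the bound by a constant. Composition with $\hat\xi$ costs another constant, since $\|D^i\hat\xi\|\le C\bar R^{1-i}$.

The function $\Lambda_{b_{l-1}}-\Lambda_{b_l}$ is bounded by $b_l\le2b_{l-1}^2$. Its $i$-th derivatives are at most $Cb_{l-1}^{1-i}$ for $i\ge1$. This proves (5) for $l\le R$, with $K=C^{R+1}$.

If $q$ is a quadratic form with Hessian norm at most 1, then $\chi(\|p\|^2)q(p)$ is smooth and homogeneous of degree zero outside a fixed ball. Its derivatives of orders 0 to 4 are therefore bounded by an absolute constant. Since $\|\nabla^2Q\|\le5m^2$, rescaling gives (5) for $P_{R+1}$. The same argument covers its modification in Case I. It covers the sample versions in Case II with an extra factor $C\sqrt n$, provided the link samples have norm at most $8\sqrt n$.

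The root's own terms form a separable sum of $J_*$ functions of the keys, each with $i$-th derivative at most $C^{R+1}b_R^{1-i}$. The bounds on $H_*$ follow from the chain rule, $\bar R\ge b_R\sqrt{J_*}$ and $b_R\ge\sqrt\kappa$.

Finally, $\tilde Q+\Lambda_1$ is minimized at 0, and $|\Gamma_{\rm root}|\le C^{R+1}T$. ∎

Next we show that stationarity requires the last key.

**Lemma 2.** *If $m\ge C$ and the last key has absolute value at most 1, then $\|\nabla H\|\ge1/200$.*

*Proof.* Treat the keys as free variables for now. We prove the following by induction on the level. If a level-$l$ node's own key satisfies $|s|\le b_l$, then its function $\Gamma$ satisfies one of:

- (a) $\|\nabla_p(\tilde Q+\Lambda_1+\Gamma)\|\ge1/200$;
- (b) $\partial\Gamma/\partial s_\nu\le-1$ for some $\nu$ in its subtree, possibly the node itself.

*Leaves.* If $\|p_m-\Pi u\|\le1/4$, then $\partial_s\Gamma=-1$.

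Suppose $\|p\|\ge m^2$. The function $\tilde Q$ is nondecreasing along rays, and $|\langle\nabla_p\Gamma,p\rangle|\le C$. The radial derivative in (a) is thus at least $1/(100\sqrt2)-C/m^2\ge1/200$.

In the remaining case, $\tilde Q=Q$ near $p$. Let $e$ be the zero-energy wire with $e_0=u$. Then $e_m=\Pi u$, so $\|p-e\|>1/4$. Put $t=\langle u,p_0\rangle$. The second term of (3) has nonnegative derivative in the direction $p-e$, so

$$\langle\nabla_p(Q+\Gamma),p-e\rangle\ge2Q(p-e)+(1-\psi'(t))(t-1).$$

The last term is negative only if $t<-2$. It is then at least $-(t-1)^2/3\ge-\frac23Q(p-e)$. By (2),

$$\|\nabla_p(Q+\Gamma)\|\ge\tfrac2{15}\|p-e\|\ge\tfrac1{30}.$$

Since $\|\nabla_p\Lambda_1\|\le1/100$, (a) holds.

*Internal nodes.* Write $b=b_{l-1}$. Let $j$ be the last child with $|s_j|>b$, or $j=0$ if there is none.

Suppose $j\ge1$ and $|s_j|<2b$. The probability vector $\alpha$ is affine in $\sigma_j$, so

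$$\sum_i|\partial_{s_j}\alpha_i|\le2\|\sigma'\|_\infty/b.$$

The function $\Gamma_j$ is nonincreasing in its own key. The bracket in (4) has nonnegative $s_j$-derivative here, by the choice of $C_0$. Thus

$$\partial_{s_j}\Gamma\le-(C_0-2\|\sigma'\|_\infty)S_{l-1}/b\le-1.$$

Otherwise $\alpha_{j+1}=1$, and all weights have zero gradient. If $j=J$, then $\partial_s\Gamma=-1$.

If $j<J$, the induction hypothesis applies to child $j+1$. The functions $\Gamma$ and $\Gamma_{j+1}$ have equal derivatives in $p$ and in the keys below that child. Also $\partial_{s_{j+1}}\Gamma\le\partial_{s_{j+1}}\Gamma_{j+1}$, because $\phi'\ge0$. This completes the induction. The same argument applies at the root, where the hypothesis excludes $j=J_*$.

*Passing to $\xi$.* Alternative (a) already gives the lemma. If (b) holds and $\|\xi\|\le\bar R$, the Jacobian of $\hat\xi$ has singular values at least $2^{-3/2}$. Hence $\|\nabla_\xi H\|\ge2^{-3/2}-1/100$.

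For $\|\xi\|>\bar R$, note that $\partial_{s_\nu}\Gamma_{\rm root}=0$ when $|s_\nu|\ge3b_R$. Therefore

$$|\langle\nabla_\xi\Gamma_{\rm root},\xi\rangle|\le\sum_\nu|s_\nu\,\partial_{s_\nu}\Gamma_{\rm root}|\le\mathrm{poly}(T),$$

with a polynomial independent of $\bar R$. For large $\bar R$, the regularizer makes the radial derivative at least $1/200$. ∎

We now transfer these properties to the bilevel problem.

**Lemma 3.** *If all link samples have norm at most $8\sqrt n$, the instance belongs to $\mathcal F(n,\kappa)$. Moreover, $\|\nabla\Phi(x)\|>\epsilon$ whenever the last key of $w=x/(4\mu_0\ell)$ has absolute value at most 1. In Case II, $\|\nabla G_k-\nabla g\|\le1$.*

*Proof.* We have $h_{R+1}\le h$. For $l\le R$, (6) and small $\epsilon$ give $h_l\le2\ell\kappa^{1/4}\le\kappa^{-1/2}$.

By (5), the last two terms in each bracket of (7) have $i$-th derivatives at most $C\theta Kh_l^{4-i}$. Here we used $\kappa h_l^2\le1$. By the choice of $\theta$, any sum of these terms has Hessian norm at most $1/\kappa$, and third and fourth derivatives at most 1.

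The remaining quadratic part has $y$-Hessian at least $(\mu_0/5)I=(2/\kappa)I$, using (2) in Case I. This proves the assumptions on $g$.

In Case I, the sample energies have Hessian norm at most $C\mu_0m'^2\sqrt n\le1/4$. In Case II, the sampled term has Hessian norm at most $C\theta K\sqrt n\,h^2\le1/4$, and gradient norm at most $h/4$. This gives Assumption 2 for $G_k$ and the noise bound.

Lemma 1 gives $\|D^3f\|\le1$ and $\|D^2f\|\le\ell\sqrt\kappa\le1$. Also

$$\|\nabla f\|\le\tfrac12+(\beta/\ell)K\sqrt{J_*}\le\tfrac12+(\log\kappa)^{O(1)}(\epsilon/\kappa)^{1/4}\le1.$$

Since $|\varphi_l|/\mu_0\le\theta Kh_l$, the minimizing $t_l$ equals $\varphi_l/\mu_0$. Every complete bracket in (7) then vanishes. In Case I, minimizing over the added wires gives $p_i'=A_ip_{i-1}$. The reduced lower objective is therefore

$$\frac{\mu_0}2\|W\|^2-\frac14\langle x,W\rangle-e(W).$$

Here $e=0$ in Case I, and $e=\varphi_{R+1}^2/(2\mu_0)$ in Case II. In both cases $\|\nabla^2e\|\le1/\kappa$, $\nabla e(0)=0$, and $e$ is independent of $\xi$. Consequently,

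$$\Phi(x)=\beta H(W^*(x)/\ell),\qquad DW^*=\tfrac14(\mu_0I-\nabla^2e)^{-1}.$$

The $\xi$-part of $W^*(x)$ equals that of $x/(4\mu_0)$. Lemma 2 now gives

$$\|\nabla\Phi(x)\|\ge\frac\kappa{44}\cdot\frac\beta{200\ell}>\epsilon.$$

Finally, $W^*(0)=0$. So the initial gap is at most $\beta KT\le1$, and $\|y^*(0)\|\le r\theta K\le1$. ∎

The next lemma bounds the speed at which information crosses noisy links. In it, $A_1,\dots,A_{\bar m}$ denote the individual links, and $\Pi$ is their product. A *round* chooses one index $k$ and arbitrary vectors $v_i,w_i$. It returns $B_{i,k}v_i$ and $B_{i,k}^\top w_i$ for every $i$.

**Lemma 4.** *Suppose a randomized procedure receives an independent uniform unit vector $u$ after a fixed number $t_0$ of rounds, and later outputs a unit vector $e$. Counting the output as a round, suppose it uses at most $N\le d/12$ rounds in total and at most $\bar mn/96$ after receiving $u$. Then*

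$$\mathbb E\langle e,\Pi u\rangle^2\le\exp(-\bar m/8)+12\bar mN/d.$$

*Proof.* Add a dummy link $\bar m+1$, and regard $e$ as its final query $v_{\bar m+1}$. Let $u_0=u$ and $u_i=A_iu_{i-1}$. Writing $\mathsf P$ for orthogonal projection, define

$$\mathcal D_i(t)=\operatorname{span}\{v_i^j,A_i^\top w_i^j:j\le t\},\qquad E_i(t)=\mathbb E\|\mathsf P_{\mathcal D_i(t)}u_{i-1}\|^2.$$

The superscript is the round, and $E_i(t)=0$ for $t\le0$. With $b=\lfloor n/24\rfloor$, we claim

$$E_{i+1}(t+1)\le\tfrac12E_i(t-b)+\tfrac12E_i(t)+10N/d.\tag{9}$$

*Step 1: remove the old queries.* Condition on $u$, the procedure's random seed and all links except link $i$. Drop the index $i$ on this link. The subspace $\mathcal U=\mathcal D_{i+1}(t+1)$ is determined by its first $t$ answers and has dimension at most $2N$.

Let $\mathcal D=\mathcal D_i(t-b)$ and $\mathcal R=A\mathcal D$. Reveal, round by round, $A$ and every $X_k$ on $\mathcal D$, and every $X_k^\top$ on $\mathcal R$.

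By Proposition 3, the restriction $A':\mathcal D^\perp\to\mathcal R^\perp$ is conditionally Haar. The compressions of the $X_k$ are independent Gaussian matrices. The remaining rounds, at most $b$ in number, amount to projected queries to this smaller link.

Let $u'=\mathsf P_{\mathcal D^\perp}u_{i-1}$ and $\mathcal U'=\mathsf P_{\mathcal R^\perp}\mathcal U$. Let $\mathcal V$ be the span of the projected right queries. Then

$$\|\mathsf P_{\mathcal U}u_i\|^2\le\|\mathsf P_{\mathcal D}u_{i-1}\|^2+\|\mathsf P_{\mathcal U'}A'u'\|^2,$$

$$\|\mathsf P_{\mathcal V}u'\|^2\le\|\mathsf P_{\mathcal D_i(t)}u_{i-1}\|^2-\|\mathsf P_{\mathcal D}u_{i-1}\|^2.$$

It therefore suffices to prove, conditionally on the revealed data,

$$\mathbb E\|\mathsf P_{\mathcal U'}A'u'\|^2\le V/2+10N/d,\qquad V:=\mathbb E\|\mathsf P_{\mathcal V}u'\|^2.\tag{10}$$

*Step 2: make the noise independent.* By exchangeability, relabel the indices in order of first use during the remaining rounds. Entrywise, the first $b$ noises have covariance

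$$(nI-\mathbf 1\mathbf 1^\top)/d\succeq\frac n{2d}I.$$

We may therefore write these samples as $A'+\sqrt{n/2}\,Y_k+Y_k'$. The $Y_k$ have independent $N(0,1/d)$ entries, and $A'$, $(Y_k)$ and $(Y_k')$ are independent. Condition on $(Y_k')$ and subtract its contribution from all answers.

*Step 3: track the known span.* Process the products one at a time. Let $\mathcal S\subseteq\mathcal R^\perp$ be the span of the left queries and of the answers to right queries so far. Complements below are taken within $\mathcal R^\perp$. Put $\bar u=A'u'$, and let $\pi$ be the final value of $\mathbb E\|\mathsf P_{\mathcal S}\bar u\|^2$.

Multiply $A'$ and all $Y_k$ on the left by an orthogonal map fixing $\mathcal S$ pointwise. This preserves their joint law and the transcript. So, given the transcript, $\mathsf P_{\mathcal S^\perp}\bar u$ is spherically symmetric in a space of dimension at least $d/2$. A left query thus adds at most $2/d$ to the expected squared projection. Adjoining $\mathcal U'$ at the end adds at most $4N/d$.

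For a right query $(k,v)$, we may assume that $v\in\mathcal V$ is a unit vector orthogonal to earlier right queries with index $k$. The part of its answer outside $\mathcal S$ is

$$a+\sqrt{n/2}\,\zeta,\qquad a=\mathsf P_{\mathcal S^\perp}A'v.$$

Given $A'$ and the past, Proposition 3 shows that $\zeta\sim N(0,\mathsf P_{\mathcal S^\perp}/d)$.

Let $\zeta_\perp$ be the part of $\zeta$ orthogonal to $a$ and $\mathsf P_{\mathcal S^\perp}\bar u$. It is independent of $\langle\zeta,\bar u\rangle$, and the inverse chi-square mean gives $\mathbb E\|\zeta_\perp\|^{-2}\le2$. The conditional expected increase in squared projection is at most

$$\mathbb E\frac{\langle a+\sqrt{n/2}\,\zeta,\bar u\rangle^2}{(n/2)\|\zeta_\perp\|^2}\le\frac4n\langle a,\bar u\rangle^2+\frac2d.$$

Moreover, $|\langle a,\bar u\rangle|\le|\langle v,u'\rangle|+\|\mathsf P_{\mathcal S}\bar u\|$. Summing the increases gives

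$$\pi\le\frac{8b}n(V+\pi)+\frac{4N}d.$$

Since $8b/n\le1/3$, we obtain $\pi\le V/2+6N/d$. Adjoining $\mathcal U'$ proves (10), and hence (9).

*Step 4: iterate.* The $E_i$ are nondecreasing. For $Z\sim\mathrm{Bin}(\bar m,1/2)$, (9) yields

$$E_{\bar m+1}(t)\le\mathbb E\,E_1(t-(b+1)Z)+10\bar mN/d.$$

We always have $E_1\le1$. For $t\le t_0$, independence of $u$ gives $E_1(t)\le2N/d$. At the output round, $t-t_0\le(b+1)\bar m/4$. Hoeffding's inequality gives $\Pr(Z<\bar m/4)\le\exp(-\bar m/8)$, which finishes the proof. ∎

**Proof of Theorem 1.** First let $n\le\kappa^4\epsilon^{-2}/\log^C(\kappa/\epsilon)$. Divide the calls into $T$ phases of $\lfloor\bar mn/300\rfloor$ calls each.

In phase $j$, consider a *censored oracle*. It sets the key of leaf $j$ and all later keys to zero. It also sets the square bracket of (3) for leaf $j$ to zero.

A key enters the construction only through $\sigma$, through $\phi$, and through its own $\psi$-term. For an internal node, that $\psi$-term is multiplied by the $\sigma$-gate of its predecessor in post-order. For any leaf but the first, the entire leaf function is multiplied by that gate. Two facts follow.

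1. Apart from link samples, the censored oracle uses only the leaf vectors $u_1,\dots,u_j$, the images $\Pi u_1,\dots,\Pi u_{j-1}$, and the key directions preceding leaf $j$.
2. It agrees with the true oracle if all censored keys at the query have absolute value below $1/2$ and $\|p_m-\Pi u_j\|>1/2$. In that case the sample functions agree near the query.

Run the algorithm against the censored oracle. Each censored key direction is independent of the current query. By Markov's inequality, its key reaches $1/2$ in absolute value with probability at most $4\bar R^2/d$. The same bound holds for the last key of $\hat x/(4\mu_0\ell)$.

For the second condition, fix a call in phase $j$. A procedure as in Lemma 4 can simulate the run up to that call:

1. It draws the key directions and $u_1,\dots,u_{j-1}$ itself.
2. It computes each earlier $\Pi u_i$ in $\bar mn$ rounds.
3. It simulates each oracle call in two rounds, one for the point and one for the direction.
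4. It receives $u_j$ at the start of phase $j$.

This uses at most $N=2T\bar mn$ rounds, of which at most $\bar mn/96$ follow the receipt of $u_j$.

If $\|p_m-\Pi u_j\|\le1/2$, then $\langle p_m/\|p_m\|,\Pi u_j\rangle^2\ge3/4$. By Lemma 4, this has probability at most

$$\tfrac43\big(\exp(-\bar m/8)+12\bar mN/d\big).$$

The quantities $N$ and $\bar R$ are polynomial in $\kappa/\epsilon$. By (6), our restriction on $n$ and small $\epsilon$ make $\bar m$ at least any required constant multiple of $\log(\kappa/\epsilon)$.

Take $d$ to be a sufficiently large polynomial in $\kappa/\epsilon$. A union bound and Proposition 4 show that, with probability at least $9/10$, all of the following hold: the link samples have norm at most $4\sqrt n$, the two runs coincide, and the output's last key is small.

On this event, Lemma 3 gives $\|\nabla\Phi(\hat x)\|>\epsilon$. Averaging over instances that satisfy the norm bound gives a fixed member of $\mathcal F(n,\kappa)$ on which the failure probability is at least $3/4$.

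By (6), the number of calls is, up to logarithms,

$$T\bar mn\asymp n\kappa^{5/2}h^{1/2}\max\{m',1\}\,\epsilon^{-7/4}.$$

This is of order $n^{3/4}\kappa^{11/4}\epsilon^{-7/4}$ in Case I and $n^{7/8}\kappa^{5/2}\epsilon^{-7/4}$ in Case II. In each case it is of order $\mathcal N(n)$.

For larger $n$, use the construction for $n'=\lfloor\kappa^4\epsilon^{-2}/\log^C(\kappa/\epsilon)\rfloor$. Repeat each link sample $\lfloor n/n'\rfloor$ times and multiply it by $n/(n'\lfloor n/n'\rfloor)\le2$. Fill the remaining positions with zero matrices. The averages are unchanged, Lemma 3 allows the factor 2, and each call can still be simulated in two rounds. ∎

## B Proof of Theorem 2

Fix $x$ and write

$$z_0=(x,y^*(x)),\qquad S=\nabla_y^2g(z_0),\qquad\mathcal T=D^2(\nabla_yg)(z_0),$$

$$Z=(I;Dy^*(x)),\qquad v=-S^{-1}\nabla_yf(z_0).$$

We identify a follower direction $q$ with $(0,q)$. We first sharpen the regularity of $\Phi$.

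**Lemma 5.** *We have $\|\nabla\Phi\|\le2\kappa$ and $\|\nabla^2\Phi\|\le L_\Phi:=C\kappa^{5/2}$, and $\nabla^2\Phi$ is $C\kappa^4$-Lipschitz. Moreover,*

$$\mathsf H[u,u]=\nabla^2f(z_0)[Zu,Zu]+\langle v,\mathcal T[Zu,Zu]\rangle.\tag{11}$$

*Proof.* The function $y\mapsto q^\top\nabla_y^2g(x,y)q$ is nonnegative and has a $\|q\|^2$-Lipschitz gradient. Proposition 2 gives

$$\|\mathcal T[q,q]\|^2\le2\|q\|^2q^\top Sq\le2\kappa^3\|Sq\|^4.\tag{12}$$

For $\omega=(u,q)$, put $|\omega|=\|u\|+\|Sq\|$, so that $\|\omega\|\le\kappa|\omega|$. Polarize (12), and use $\|\mathcal T\|\le1$ for the terms involving $u$. This gives

$$\|\mathcal T[\omega,\omega']\|\le C\kappa^{3/2}|\omega||\omega'|.\tag{13}$$

Differentiate $\nabla_yg(z(t))=0$ along $z(t)=(x+tu,y^*(x+tu))$, where $\|u\|=1$. We obtain $|\dot z|\le2$ and

$$S\ddot y=-\mathcal T[\dot z,\dot z],\qquad S\dddot y=-3\mathcal T[\ddot z,\dot z]-\dot{\mathcal T}[\dot z,\dot z].$$

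The last identity holds almost everywhere, with $\|\dot{\mathcal T}\|\le2\kappa$. By (13), $|\ddot z|\le C\kappa^{3/2}$ and $|\dddot z|\le C\kappa^3$.

The chain rule now gives (11). It also bounds the first three derivatives of $f(z(t))$ by $2\kappa$, $C\kappa^{5/2}$ and $C\kappa^4$. Mollification and polarization convert the last bound into Lipschitz continuity of $\nabla^2\Phi$. ∎

Let $M_a=\nabla^2(g+af)(z_a)$, and let $\Sigma_a$ be the Schur complement of its $yy$-block.

**Lemma 6.** *For $0<a\le\frac12\kappa^{-3/2}$,*

$$\Big\|\frac{\Sigma_a-\Sigma_0}a-\mathsf H\Big\|\le C\kappa^4a,\qquad\Big\|\frac{\nabla_x(g+af)(z_a)-\nabla_xg(z_0)}a-\nabla\Phi(x)\Big\|\le C\kappa^{5/2}a.$$

*Proof.* The function $g+af$ is $1/(2\kappa)$-strongly convex in $y$. Put $q=y_a-y_0$. Since $\nabla_yg(z_a)=-a\nabla_yf(z_a)$, we have $\|q\|\le\kappa a$, and so $\|q\|^3\le a$.

Taylor's formula and the first inequality of (12) give $\|Sq\|\le2a+\sqrt{a\|Sq\|}$. Hence $\|Sq\|\le Ca$. The same expansion, with (13), now gives

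$$\|S(q-av)\|\le C\kappa^{3/2}a^2,\qquad\|q-av\|\le C\kappa^{5/2}a^2.$$

Expanding the $x$-gradient and using $\nabla\Phi=\nabla_xf+\nabla_{xy}^2g\,v$ proves the second claim.

For $E=M_a-M_0$,

$$E[\omega,\omega']=\langle q,\mathcal T[\omega,\omega']\rangle+a\nabla^2f(z_0)[\omega,\omega']+O(\kappa^2a^2)\|\omega\|\|\omega'\|.$$

By (11) and (13), $Z^\top EZ=a\mathsf H+O(\kappa^4a^2)$. For unit $u$, symmetry of third derivatives gives

$$(EZu)_y=\mathcal T[q,Zu]+O(\kappa a+\kappa^3a^2)=O(\kappa^{3/2}a).$$

Since $(M_0Z)_y=0$, completing the square yields

$$\Sigma_a-\Sigma_0=Z^\top EZ-(EZ)_y^\top[(M_a)_{yy}]^{-1}(EZ)_y.$$

The last term is $O(\kappa^4a^2)$, which proves the first claim. ∎

Put $\mathcal W=n+n^{3/4}\sqrt\kappa$. Below, *accurately* means with error and failure probability at most any prescribed inverse polynomial in the parameters of Theorem 2. For linear maps, the error is relative to the input norm.

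All points visited by Algorithm 1 lie within polynomial distance of the origin. By Proposition 1, we can compute $y_a$ accurately with $\tilde O(\mathcal W)$ gradients. Lemma 6, with a polynomially small $a$, then gives $\nabla\Phi$ accurately. A difference quotient and Lemma 5 give $\mathsf Hu$ accurately at the same cost.

Algorithm 2 trades this accuracy for speed.

**Lemma 7.** *For $n\ge\kappa^2$, Algorithm 2 uses $\tilde O(\kappa^2)$ gradients and satisfies*

$$\|\mathbb E\hat{\mathsf H}(u)-\mathsf Hu\|\le C\kappa^4s\|u\|,\qquad\mathbb E\|\hat{\mathsf H}(u)\|^2\le C\kappa^2s^{-2}\|u\|^2.$$

*Proof.* Subtracting $g(\cdot,\tilde y_0)$ shifts $\Sigma_s$ and $\Sigma_0$ by the same matrix, so we include this subtraction in $M_a$.

The $xx$-Hessian of $g(x',y')-g(x',\tilde y_0)$ is an integral of $\nabla^3_{xxy}g$ against $y'-\tilde y_0$. By Assumptions 3 and 5, the full Hessian of the average of the $G_k^a$ is therefore $C$-Lipschitz on $\|y'-\tilde y_0\|\le2$. Thus

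$$\|\hat M_a(\omega)\|\le3\|\omega\|,\qquad\|\mathbb E\hat M_a(\omega)-M_a\omega\|\le C\tau\|\omega\|.$$

By homogeneity, take $\|u\|=1$. Let $q^*$ solve $[M_a(u,q^*)]_y=0$, so that $\|q^*\|\le C\kappa$. Write $e=q-q^*$ and $\eta=1/(72\kappa)$.

We have $\|(u,q)\|^2\le2\|e\|^2+C\kappa^2$ and $\tau\le c/\kappa$. One step therefore satisfies

$$\mathbb E\|e^+\|^2\le\Big(1-\frac\eta{2\kappa}\Big)\mathbb E\|e\|^2+C\eta\kappa.$$

Hence $\mathbb E\|e\|^2\le C\kappa^2$ throughout. The means then satisfy

$$\|\mathbb Ee^+\|\le\Big(1-\frac\eta{2\kappa}\Big)\|\mathbb Ee\|+C\eta\tau\kappa.$$

At termination, $\|\mathbb Ee\|\le C\tau\kappa^2$. So $\|\mathbb Eo_a-\Sigma_au\|\le C\tau\kappa^2$ and $\mathbb E\|o_a\|^2\le C\kappa^2$. Divide by $s$, use $\tau=s^2$, and apply Lemma 6. ∎

Combining the two kinds of products gives the linear solver.

**Lemma 8.** *Suppose $\mathsf K=\mathsf H+\lambda I\succeq(\gamma/30)I$ and $|\lambda|\le CL_\Phi$. Then $\mathsf K^{-1}$ can be applied accurately with $\tilde O\big(\mathcal W(1+\sqrt{\kappa^3h/\gamma})\big)$ gradients.*

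*Proof.* Let $\alpha=C\kappa^3h$. We first show that the cost is $\tilde O(\mathcal W)$ when $\mathsf K\succeq\alpha I$.

If $n<\kappa^2$, then $\alpha\asymp L_\Phi$. The system has bounded condition number, and gradient descent with accurate products suffices.

If $n\ge\kappa^2$, choose the constant in $\alpha$ so that the bias in Lemma 7 is at most $\alpha\|u\|/20$. Let $V=C\kappa^2/s^2$, which also bounds $\|\mathsf K\|^2$ and $\lambda^2$. To approximate $w^*=\mathsf K^{-1}b$, start at 0 and iterate

$$w^+=w-\eta\big(\hat{\mathsf H}(w)+\lambda w-b\big),\qquad\eta=c\alpha/V.$$

With $e=w-w^*$, the conditional expectation satisfies

$$\begin{aligned}\mathbb E\|e^+\|^2&\le(1-2\eta\alpha)\|e\|^2+\frac{\eta\alpha}{10}\|e\|\|w\|+C\eta^2V(\|e\|^2+\|w^*\|^2)\\&\le(1-\eta\alpha)\|e\|^2+\frac{\eta\alpha}{10}\|w^*\|^2.\end{aligned}$$

After $\lceil2/(\eta\alpha)\rceil=O(n/\kappa^2)$ steps, the mean squared error is at most $\|w^*\|^2/4$. These steps cost $\tilde O(n)$ gradients. Compute the residual accurately and repeat on it. Logarithmically many repetitions and Markov's inequality give an accurate solution.

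In general, the preceding case applies to $\mathsf K+\alpha I$. Rewrite the system as

$$\big(I-\alpha(\mathsf K+\alpha I)^{-1}\big)w=(\mathsf K+\alpha I)^{-1}b.$$

The matrix on the left has spectrum in $[q,1]$, where $q=\gamma/(\gamma+30\alpha)$. Apply Nesterov's method with step 1 and momentum $(1-\sqrt q)/(1+\sqrt q)$.

On each eigenspace, the error follows a second-order recurrence whose roots have modulus at most $1-\sqrt q$. An error introduced at one step is therefore multiplied by at most $(j+1)(1-\sqrt q)^j$ after $j$ further steps. Thus $\tilde O(q^{-1/2})$ accurate products suffice. ∎

**Proof of Theorem 2.** We first implement step 1 of Algorithm 1. Enlarge the constant in $L_\Phi$ so that $L_\Phi\ge\gamma$. Start with $\lambda=2L_\Phi$, and write $\Delta=\lambda_{\min}(\mathsf H)+\lambda>0$.

Apply $(\mathsf H+\lambda I)^{-1}$ to a random unit vector $v_0$ a total of $j$ times, and normalize to obtain $v$. If $e_1$ is a bottom eigenvector of $\mathsf H$, splitting the spectrum at $\frac54\Delta$ gives

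$$\Delta\le\hat\Delta:=v^\top(\mathsf H+\lambda I)v\le\tfrac54\Delta+\frac{3L_\Phi(4/5)^{2j}}{\langle v_0,e_1\rangle^2}.$$

With high probability, $|\langle v_0,e_1\rangle|$ is at least an inverse polynomial. Logarithmic $j$ then gives $\hat\Delta\le\frac32\Delta$. Accurate solves suffice, because $\Delta(\mathsf H+\lambda I)^{-1}$ is nonexpansive and preserves the $e_1$-component.

If $\hat\Delta\le\gamma/4$, then $v$ meets the requirement. Otherwise, decrease $\lambda$ by $\hat\Delta/2$ and repeat. The new gap lies in $[\Delta/4,\Delta/2]$ and is at least $\gamma/24$. Hence step 1 takes polylogarithmically many applications of Lemma 8.

We now bound the outer loop using the Lipschitz Hessian. A move in step 2 decreases $\Phi$ by at least

$$\gamma\varrho^2/4-\rho_\Phi\varrho^3/6=\gamma\varrho^2/12.$$

In step 3, $\mathsf H+\gamma I\succeq(\gamma/4)I$, so Lemma 8 applies. The convex quadratic

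$$w'\mapsto\langle\nabla\Phi(x),w'\rangle+\tfrac12w'^\top(\mathsf H+\gamma I)w'$$

is nonpositive on the segment from 0 to $w$. A nonterminal move in step 4 thus decreases $\Phi$ by at least $\gamma\varrho^2/3$.

The algorithm therefore stops after $O(1/(\gamma\varrho^2))=O(\kappa^2\epsilon^{-3/2})$ iterations. At its output,

$$\|\nabla\Phi(x+w)\|\le\gamma\varrho+\rho_\Phi\varrho^2/2=\epsilon/6,\qquad\nabla^2\Phi(x+w)\succeq-2\gamma I.$$

These bounds have constant-factor slack, so they survive inverse-polynomial errors. A union bound over all subroutine calls gives success probability $1-\delta$. Capping the loops at the stated lengths makes the call bound deterministic.

Since $\gamma\asymp\kappa^2\sqrt\epsilon$, the total cost is

$$\tilde O\Big(\mathcal W\kappa^2\epsilon^{-3/2}\big(1+\sqrt{\kappa h}\,\epsilon^{-1/4}\big)\Big).$$

For $n\le\kappa^2$, this is $\tilde O(n^{3/4}\kappa^{11/4}\epsilon^{-7/4})$. For $n\ge\kappa^2$, it is $\tilde O(n^{7/8}\kappa^{5/2}\epsilon^{-7/4}+n\kappa^2\epsilon^{-3/2})$. ∎

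## C Auxiliary Propositions

The proofs use the following known facts.

**Proposition 1** (Allen-Zhu (2018)). *Suppose an average of $n$ possibly nonconvex functions with $L$-Lipschitz gradients is $\mu$-strongly convex. Its expected optimality gap can be multiplied by $\varepsilon\le1/2$ using $O((n+n^{3/4}\sqrt{L/\mu})\log(1/\varepsilon))$ sample gradients.*

**Proposition 2** (Glaeser (1963)). *A nonnegative function $F$ on a Euclidean space with an $L$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2LF$.*

**Proposition 3** (standard; compare Simchowitz et al. (2018) and Zhang et al. (2026)). *Suppose independent Haar orthogonal matrices and matrices with i.i.d. centered Gaussian entries are queried adaptively through products with them or their transposes. Given the transcript, they remain independent. A Haar matrix $A$ determined by the queries on a subspace $\mathcal D$ is a Haar isometry from $\mathcal D^\perp$ to $(A\mathcal D)^\perp$. The compression of a Gaussian matrix to the orthogonal complements of its right and left queries has i.i.d. entries with the original law.*

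This follows by induction on the queries from orthogonal invariance.

**Proposition 4** (Davidson & Szarek (2001)). *A $d\times d$ matrix with i.i.d. centered Gaussian entries of variance at most $1/d$ has norm greater than 3 with probability at most $\exp(-d/2)$.*
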